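\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{\bf Tight Approximation Exponents for the Construction of Sparse Probabilistic Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Probabilistic Boolean Networks (PBNs) are widely used models of gene regulation. To construct a sparse PBN, one writes an $N\times N$ transition probability matrix, $N=2^n$, as a convex combination of as few Boolean Network matrices as possible. Existing entry removal algorithms come within a factor $N$ of the optimum $K$. We prove that no polynomial-time algorithm achieves a factor $N^{1-\eps}$, assuming that sparse learning parity with noise is hard at low noise rates. For matrices with at most $d$ positive entries per column, we give a deterministic polynomial-time algorithm whose output has length $O(dK^2)$ and is within a factor $O(d\sqrt N)$ of the optimum. Under the Learning With Errors assumption with subexponential modulus, both exponents are optimal already for $d=2$. We also show, unconditionally, that every rational matrix has an efficiently checkable lower bound within a factor $O(dn^2)$ of $K$. Finally, assuming that noisy 3XOR is hard, the best ratio for the minimum common integer partition of $k$ multisets is $\Theta(k)$.
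\end{abstract}

\section{Introduction}

\subsection{Boolean Networks}

A Boolean Network (BN), introduced by Kauffman \cite{Kau} as a model of gene regulation, has $n\ge1$ binary nodes. Each node is updated by a Boolean function of the current global state. Put $N=2^n$ and number the global states from $1$ to $N$. A BN is then an arbitrary map from the set of states to itself. It is recorded by its \emph{BN matrix}, the $0/1$ matrix whose $j$-th column has a single $1$, in the row of the successor of state $j$.

\subsection{Probabilistic Boolean Networks}

A Probabilistic Boolean Network (PBN) \cite{Shm} draws one of several BNs at random at each time step and uses it to update the state. If the BN with matrix $A_i$ is drawn with probability $x_i$, the states form a Markov chain with matrix $P=\sum_i x_iA_i$. This is a \emph{transition probability matrix} (TPM): it is non-negative and its columns sum to $1$.

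\subsection{Problem Formulation}

A \emph{decomposition} of $P$ of \emph{length} $K$ is an identity $P=\sum_{i=1}^K x_iA_i$ with positive weights $x_i$ and BN matrices $A_i$. Repeated matrices can be merged, so it does not matter whether we require them to be distinct. Let $K(P)$ be the least possible length, and let $d(P)$ be the largest number of positive entries in a column of $P$. Clearly $K(P)\ge d(P)$.

Given a rational TPM, with numerators and denominators written in binary, we want a short decomposition in polynomial time. An algorithm has \emph{ratio} $\rho$ if its output always has length at most $\rho K(P)$. We ask which ratios are achievable, and how well $K(P)$ can be certified from below.

The definitions make sense for any \emph{balanced} matrix, by which we mean a non-negative rectangular matrix whose columns have the same positive sum. We keep the name BN matrix for a rectangular $0/1$ matrix with one $1$ per column. Scaling, adding zero rows and repeating columns do not change $K(P)$. Hence a balanced matrix with at most $N$ rows and at most $N$ columns can be treated as an $N\times N$ TPM.

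\subsection{Previous Work}

Fok, Wong and Ching \cite{FWC} review the algorithms for this problem, which include a matching pursuit method \cite{MOMP} and the simple entry removal algorithms SER~1 and SER~2. They introduce a further algorithm, GER, and their upper bounds imply that SER~1, SER~2 and GER have ratio $N$. They also pose the \emph{lower bound problem}, which asks for lower bounds on $K(P)$ that are as sharp as possible. Their general bounds are $d$, $d+1$ and $4d/3$, under suitable conditions on columns with $d$ positive entries.

The same problem is studied under other names. For $k$ columns and integer weights it is the minimum common integer partition problem, $k$-MCIP, which is APX-hard already for $k=2$ \cite{CLLJ}. The known ratios in terms of $k$ are all linear: about $0.614k$ \cite{Woo}, about $0.5625k$ \cite{ZZJ}, and $0.6k+0.4$ for every $k$ \cite{LT}. With real weights it asks for a coupling of the columns with the least R\'enyi entropy of order zero. Wang \cite{Wang} gives approximation schemes at all positive rational orders and a constant hardness gap at order zero. It is also a case of minimum flow decomposition, where ratios logarithmic in the flow values are known for the relevant graphs \cite{Cac,GJMT}. These ratios grow linearly with the bit length of the entries. For $d(P)=2$ the problem is essentially that of generating given numbers as subset sums of few numbers \cite{Mou,CKSY}.

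We know of no published inapproximability factor for this problem that grows with the number of columns. Nor do we know of a published polynomial-time algorithm whose output length is bounded by a polynomial in $K(P)$ alone.

Several of our tools come from cryptography. Nguyen and Stern \cite{NS} reduce the lattice of integer relations to attack random hidden subset sums; see also \cite{CG}. Our worst-case analysis combines a lemma of Pataki and Tural \cite{PT} with the slow decay of a reduced basis, as Kirchner and Fouque \cite{KF} do for NTRU. Our hardness proofs use objects that look random but have small representations, as in Alekhnovich's work on matrix rigidity \cite{Ale}. The pseudorandomness of subset sums goes back to \cite{IN}, and the link between their digits and noisy linear equations appears in \cite{LPS}.

\subsection{Our Contributions}

We obtain three groups of results. The approximation ratios are collected in Table~\ref{tab}.

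Firstly, we show that for general TPMs the ratio $N$ of the entry removal algorithms cannot be improved to $N^{1-\eps}$ (Theorem~\ref{thm:dense}). For each fixed $k$, no ratio below $k/4$ is possible for $k$-MCIP (Theorem~\ref{thm:fixed}). Both results assume the hardness of sparse learning parity with noise (LPN), and both apply even to algorithms that only estimate the optimum.

Secondly, we show that much more is possible when each state has few successors. The Lattice Entry Removal algorithm (LER) outputs a decomposition of length $O(d(P)K(P)^2)$, whatever the number of nodes and the precision of the entries. Its ratio is $O(d(P)\sqrt N)$ (Theorem~\ref{thm:LER}). Under the Learning With Errors (LWE) assumption, neither exponent can be lowered (Theorem~\ref{thm:LWE}).

Thirdly, we solve the lower bound problem up to a factor $O(d(P)n^2)$ (Theorem~\ref{thm:cert}). This result and the guarantees of LER are unconditional.

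\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Inputs & Achievable ratio & Impossible ratio & Hypothesis\\
\hline
All TPMs & $N$ \cite{FWC} & $N^{1-\eps}$ & low-noise sparse LPN\\
$k$-MCIP, $k$ fixed & $0.6k+0.4$ \cite{LT} & below $k/4$ & noisy 3XOR\\
$d(P)\le d$, $d\ge2$ fixed & $O(\sqrt N)$ & $N^{1/2-\eps}$ & LWE\\
\hline
\end{tabular}
\caption{Polynomial-time ratios. Entries without a citation are proved here.}\label{tab}
\end{table}

Our hardness results rest on the hypotheses stated in Section~\ref{sec:hyp}; they are not NP-hardness results. For bounded $d(P)$ there is a reason for this: the relevant gap problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ (Corollary~\ref{cor:conp}).

\subsection{Organization}

Section~\ref{sec:existing} recalls SER~2 and uses it to turn subset-sum representations into decompositions. Section~\ref{sec:LER} presents and analyses LER. Section~\ref{sec:lower} treats the lower bound problem, Section~\ref{sec:hard} proves the hardness theorems, and Section~\ref{sec:end} lists open questions.

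\subsection{Some Notations and Terminologies}

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The norm $\|\cdot\|$ is Euclidean. A list of numbers, possibly with repetitions, \emph{generates} a number if that number is the sum of a sublist. When we compute a generating list, we compute these sublists as well.

For independent vectors $v_1,\dots,v_r$, the Gram--Schmidt vector $v_s^*$ is the component of $v_s$ orthogonal to $v_1,\dots,v_{s-1}$. The lattice with this basis has determinant $\prod_s\|v_s^*\|$. The \emph{height} of a rational subspace $U\subseteq\R^M$ is $h(U)=\log\det(U\cap\Z^M)$. We use four standard facts.

\begin{itemize}
\item[(L1)] The Hermite normal form gives, in polynomial time, an \emph{echelon basis} $v_1,\dots,v_r$ of $U\cap\Z^M$, meaning that the first non-zero positions of the vectors satisfy $i_1>\dots>i_r$ \cite{Sch}. Then $v_s^*$ vanishes before position $i_s$ and agrees with $v_s$ at position $i_s$. In particular, $\|v_s^*\|\ge|v_s^*(i_s)|\ge1$.
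\item[(L2)] $h(U)=h(U^\perp)$ \cite{Schm}.
\item[(L3)] In polynomial time, the LLL algorithm \cite{LLL} turns a basis of an integer lattice into a basis with $\|z_i^*\|^2\le2\|z_{i+1}^*\|^2$ for all $i$. It never decreases the smallest Gram--Schmidt norm, because a swap replaces two of these norms by two values lying between them.
\item[(L4)] A lattice of rank $s$ and determinant $V$ has a non-zero vector of norm at most $\sqrt s\,V^{1/s}$ (Minkowski's theorem).
\end{itemize}

\section{An Existing Construction Algorithm and its Upper Bounds}\label{sec:existing}

SER~2, as presented in \cite{FWC}, repeats the following step until the matrix is zero. It selects a largest entry in each column and subtracts the minimum of the selected entries from all of them. Each step contributes one weighted BN matrix. The first bound below is from \cite{FWC}, and the second is the usual bound for greedy flow decomposition \cite{Cac}.

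\begin{proposition}\label{prop:SER}
Let $P$ be balanced with $k$ columns, and let $d=d(P)$. Then SER~2 takes at most $kd\le kK(P)$ steps. If $P$ has integer entries and column sum $T$, it takes at most $d\ln T+1$ steps.
\end{proposition}

\begin{proof}
Each step removes a positive entry, which gives the first bound. Each step also removes at least a fraction $1/d$ of the current column sum, so after $s$ steps that sum is at most $Te^{-s/d}$. For integer input it is at least $1$ before the last step.
\end{proof}

The weights of any decomposition generate all entries of $P$. The next lemma is an approximate converse. It places no restriction on the total of the generating list.

\begin{lemma}\label{lem:gen}
Let $P$ be a rational TPM and $d=d(P)$. From a list of $R$ positive rationals that generates every positive entry of $P$, one can compute in polynomial time a decomposition of length $O(dR+d\log d)$.
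\end{lemma}

\begin{proof}
Let the list be $y_1,\dots,y_R$. Put $T=d^2R$ and $f_l=y_l-\lfloor Ty_l\rfloor/T$. In each column, mark one largest entry and number the other positive entries. For $s\in[d-1]$ and $l\in[R]$, define a BN matrix $A_{s,l}$ as follows. In each column it selects the $s$-th unmarked entry if that entry exists and its sublist uses $y_l$. Otherwise it selects the marked entry. Let
\[
P'=P-\sum_{s,l}f_lA_{s,l}.
\]
The unmarked entries of $P'$ are non-negative multiples of $1/T$. A marked entry of $P$ is at least $1/d$ and loses less than $dR/T=1/d$, so it stays positive.

The columns of $P'$ have equal sums. Hence all marked entries have the same remainder modulo $1/T$, and one more BN matrix removes it. What is left is $1/T$ times a non-negative integer matrix with equal column sums at most $T$ and at most $d$ positive entries per column. By Proposition~\ref{prop:SER}, the total length is at most $(d-1)R+d\ln(d^2R)+2$.
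\end{proof}

\section{The Lattice Entry Removal Algorithm and its Upper Bound Theorem}\label{sec:LER}

\subsection{The Lattice Entry Removal Algorithm}

For a positive rational vector $a\in\R^M$, let
\[
L(a)=\{z\in\Z^M:z^\top a=0\}.
\]
This lattice has rank $M-1$. A short decomposition forces many small integer relations among the entries of $P$. LER finds enough relations to confine the entries to a subspace of small dimension and height, and reads off a generating list from that subspace. The relations it finds need not come from an optimal decomposition.

\medskip
\noindent\textbf{Algorithm LER.} \emph{Input:} a rational TPM $P$. \emph{Output:} a decomposition of $P$.
\begin{enumerate}
\item Let $a_1<\dots<a_M$ be the distinct positive entries of $P$. Apply LLL to an echelon basis of $L(a)$, obtaining $Z=(z_1,\dots,z_{M-1})$.
\item Let $j$ be the largest index with $\|z_j^*\|^2\le2M$, or $0$ if there is none. Let $U$ be the orthogonal complement of $z_1,\dots,z_j$ in $\R^M$.
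\item Apply Lemma~\ref{lem:round} below to $a$ and $U$ to obtain a generating list.
\item Turn the list into a decomposition by Lemma~\ref{lem:gen}. Output this decomposition or that of SER~2, whichever is shorter.
\end{enumerate}

\subsection{Finding a Subspace of Small Height}

For any basis $Z$ of $L(a)$, put $\ell_i=\log\|z_i^*\|$ and $\sigma=\frac12\log(2M)$. Define $\kappa(Z)$ to be the least $\kappa\in[M]$ such that
\begin{equation}\label{eq:kappa}
\text{the $M-\kappa$ smallest of $\ell_1,\dots,\ell_{M-1}$ have sum at most $\kappa\sigma$.}
\end{equation}
The condition holds for $\kappa=M$. It can be tested exactly by comparing a product of rational squared norms with $(2M)^\kappa$.

\begin{lemma}\label{lem:kappa}
If the coordinates of $a$ are positive entries of a rational TPM $P$, then $K(P)\ge\kappa(Z)$ for every basis $Z$ of $L(a)$.
\end{lemma}

\begin{proof}
An optimal decomposition gives $a=Bx$, where $B$ is a $0/1$ matrix with $K(P)$ columns. Let $W$ be the column space of $B$ and let $s=\dim W\le K(P)$. Any $s$ independent columns of $B$ generate a sublattice of finite index in $W\cap\Z^M$. Each has norm at most $\sqrt M$, so $h(W)\le s\sigma$. By (L2), the sublattice $L'=W^\perp\cap\Z^M$ of $L(a)$ has rank $M-s$ and $\log\det L'\le s\sigma$.

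We now argue as in \cite{PT}. Choose a basis $u_1,\dots,u_{M-s}$ of $L'$ whose last non-zero coordinates with respect to $Z$ occur at positions $j_1<\dots<j_{M-s}$. Then $\|u_i^*\|\ge\|z_{j_i}^*\|$, so $\sum_i\ell_{j_i}\le s\sigma$. Thus \eqref{eq:kappa} holds for $\kappa=s$.
\end{proof}

Call $Z$ \emph{$\Delta$-regular}, where $\Delta\ge0$, if all $\ell_i\ge0$ and $\ell_i\le\ell_{i'}+\Delta$ whenever $0\le i'-i\le2\kappa(Z)$.

\begin{lemma}\label{lem:subspace}
Let $Z$ be $\Delta$-regular and $\kappa=\kappa(Z)$. The subspace $U$ defined from $Z$ as in Step~2 contains $a$ and satisfies
\[
\dim U<2\kappa,\qquad h(U)\le\kappa(2\sigma+\Delta).
\]
\end{lemma}

\begin{proof}
Every $z_i$ is orthogonal to $a$, so $a\in U$. Call an index $i$ \emph{heavy} if $\ell_i>\sigma$. Since all $\ell_i\ge0$, at most $\kappa-1$ of the indices counted in \eqref{eq:kappa} are heavy. There are $\kappa-1$ other indices, so at most $2\kappa-2$ are heavy in total. All indices after $j$ are heavy. Hence $\dim U=M-j\le2\kappa-1$.

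Let $i\le j$. Since $j$ is not heavy, some index $i'$ with $i\le i'\le i+2\kappa-2$ is not heavy. Therefore $\ell_i\le\sigma+\Delta$. Every integer vector in $U^\perp$ lies in $L(a)$, so $z_1,\dots,z_j$ is a basis of $U^\perp\cap\Z^M$. By (L2) and \eqref{eq:kappa},
\[
h(U)=\sum_{i\le j}\ell_i\le\kappa\sigma+(\kappa-1)(\sigma+\Delta).\qedhere
\]
\end{proof}

\subsection{From a Subspace to a Generating List}

The following lemma is the main step. The generators must be positive although the coordinates of $a$ may have very different magnitudes, and we can afford to pay for the height only once.

\begin{lemma}\label{lem:round}
Let $U\subseteq\R^M$ be a rational subspace of dimension $r$. Let $a\in U$ be rational with $0<a_1\le\dots\le a_M$, and put $\Phi=h(U)+r\log(2M)$. In polynomial time one can compute a list of $O(\Phi)$ positive rationals that generates every $a_i$.
\end{lemma}

\begin{proof}
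Take an echelon basis $v_1,\dots,v_r$ of $U\cap\Z^M$, with leading positions $i_1>\dots>i_r$. Put $w_s=v_s^*$ and $G_s=2M\|w_s\|$. Then $G_s\ge2$ and $\sum_s\log G_s=\Phi$.

\emph{Step 1: spanning $U$ with few $0/1$ vectors.}
For $s=1,\dots,r$ in turn we create some $0/1$ vectors, said to have \emph{level} $s$, with two properties:
\begin{itemize}
\item[(i)] vectors of level $s$ vanish before position $i_s$;
\item[(ii)] $w_s$ is a linear combination of vectors of level at most $s$, with coefficients of absolute value at most $G_s$.
\end{itemize}
The vector $v_s-w_s$ lies in the span of $w_1,\dots,w_{s-1}$. So we can write $v_s-w_s=\sum_b t_bb$ over the vectors $b$ created earlier, with at most $M$ non-zero coefficients. Put
\begin{equation}\label{eq:u}
u_s=v_s-\sum_b\lfloor t_b\rfloor b=w_s+\sum_b(t_b-\lfloor t_b\rfloor)b .
\end{equation}
This is an integer vector that vanishes before $i_s$. Its coordinates have absolute value at most $\|w_s\|+M\le G_s$. Expand its positive and negative parts in binary as $u_s=\sum_e2^e(b_e^+-b_e^-)$, where $1\le2^e\le G_s$. The vectors $b_e^\pm$ are the vectors of level $s$. They satisfy (i), and \eqref{eq:u} gives (ii). The total number $R$ of vectors is at most $\sum_s2(1+\log G_s)\le4\Phi$.

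\emph{Step 2: bounding the coefficients of $a$.}
Write $a=\sum_s\alpha_sw_s$. Set $E_{r+1}=0$ and, for $s=r,\dots,1$,
\[
m_s=\max(a_{i_s},E_{s+1}),\qquad E_s=3G_sm_s .
\]
We claim that $\sum_{s'\ge s}|\alpha_{s'}|G_{s'}\le E_s$. Suppose this holds for $s+1$. At position $i_s$ the vectors $w_1,\dots,w_{s-1}$ vanish and $|w_s(i_s)|\ge1$. Hence $|\alpha_s|\le a_{i_s}+E_{s+1}\le2m_s$, and the sum is at most $2m_sG_s+E_{s+1}\le E_s$. This proves the claim.

Substituting (ii), we obtain $a=\sum_by_bb$, where $|y_b|\le E_s$ for every $b$ of level $s$. The numbers $y_b$ may be negative.

\emph{Step 3: removing the signs.}
Let $\theta_s$ be the power of two, with an integer exponent of either sign, such that $a_{i_s}/(2R)<\theta_s\le a_{i_s}/R$. For $b$ of level $s$, write
\[
y_b=f_b+g_b,\qquad 0\le f_b<\theta_s,\qquad g_b\in\theta_s\Z .
\]
Then $|g_b|\le2E_s$. If $b(i)=1$, then $i\ge i_s$ by (i), so $f_b\le a_i/R$. Therefore
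\begin{equation}\label{eq:c}
c_i:=a_i-\sum_bf_b\,b(i)=\sum_bg_b\,b(i)
\end{equation}
is non-negative and has a finite binary expansion.

Call an integer $e$ a \emph{break} if, for some $i$, the binary digits of $c_i$ at $2^e$ and $2^{e+1}$ differ. For consecutive breaks $e<e'$, the digits of each $c_i$ at positions $e+1,\dots,e'$ are all equal. Digits outside all such blocks are zero. So the numbers $2^{e'+1}-2^{e+1}$, one for each block, generate every $c_i$. Together with the non-zero $f_b$, they generate every $a_i$.

\emph{Step 4: counting the breaks.}
If $e$ is a break, some $c_i$ is at distance at least $2^e$ from $2^{e+2}\Z$. By \eqref{eq:c}, some $g_b$ is not a multiple of $2^{e+2}$ and has $|g_b|\ge2^e/R$. If $s$ is its level, then $\theta_s\le2^{e+1}$, and so
\begin{equation}\label{eq:window}
\frac{a_{i_s}}{4R}<2^e\le2RE_s .
\end{equation}
Assign $e$ to the largest $s$ that satisfies \eqref{eq:window}. If $s<r$, the left inequality also holds for $s+1$, because $a_{i_{s+1}}\le a_{i_s}$. The right inequality must then fail for $s+1$, which gives $2^e>2RE_{s+1}$. In all cases,
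\[
\frac{m_s}{4R}<2^e\le6RG_sm_s .
\]
Thus at most $1+\log(24R^2G_s)$ breaks are assigned to $s$, and there are at most $6r+\Phi+2r\log R$ in total. This is $O(\Phi)$, since $r\le\Phi$ and
\[
r\log R=r\log r+r\log(R/r)\le\Phi+R .
\]

The linear system for the $t_b$ has a $0/1$ matrix and right-hand side $v_s-w_s$, so bit lengths do not accumulate from one level to the next. All other operations are clearly polynomial.
\end{proof}

\subsection{The Upper Bound Theorem for LER}

Lemmas~\ref{lem:subspace}, \ref{lem:round} and \ref{lem:gen} together turn a $\Delta$-regular basis $Z$, for the vector of all distinct positive entries of $P$, into a decomposition of length
\begin{equation}\label{eq:length}
O\bigl(d\,\kappa(Z)(\sigma+\Delta)+d\log d\bigr),\qquad d=d(P).
\end{equation}

\begin{theorem}\label{thm:LER}
On every rational $N\times N$ TPM $P$, LER runs in deterministic polynomial time and outputs a decomposition of length $O(d(P)K(P)^2)$. Its ratio is at most $\min\{N,\,O(d(P)\sqrt N)\}$.
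\end{theorem}

\begin{proof}
Write $K=K(P)$ and $d=d(P)$. Each step takes polynomial time. By (L1) and (L3), the basis of Step~1 satisfies $\ell_i\ge0$ and $\ell_i\le\ell_{i+1}+\frac12$. It is therefore $\kappa(Z)$-regular, and $\kappa(Z)\le K$ by Lemma~\ref{lem:kappa}. The $a_i$ are distinct subset sums of $K$ weights, so $M\le2^K$ and $\sigma\le K$. Since $d\le K$, the bound \eqref{eq:length} is $O(dK^2)$.

By Proposition~\ref{prop:SER}, the output also has length at most $dN\le NK$. The minimum of $O(dK^2)$ and $dN$ is at most their geometric mean, which is $O(dK\sqrt N)$.
\end{proof}

\section{Theoretical Results on the Lower Bound Problem}\label{sec:lower}

By Lemma~\ref{lem:kappa}, any basis of $L(a)$ certifies a lower bound on $K(P)$. The certificate can be checked in polynomial time: compare Hermite normal forms to confirm that $Z$ is a basis, and then compute $\kappa(Z)$. The resulting bound can be exponential in $n$ even when $d(P)=2$.

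\begin{example}
Let $P(1,j)=2^{-j}$ and $P(2,j)=1-2^{-j}$ for $j\in[N]$, with all other entries zero. The general bounds of \cite{FWC} give at most $3$. Let $a$ be the first row. With $\vec e_i$ denoting unit vectors, the vectors $z_i=\vec e_i-2\vec e_{i+1}$ form a basis of $L(a)$, and $\|z_i^*\|\ge2$. So $\kappa=\kappa(Z)$ satisfies $N-\kappa\le\kappa(n+1)/2$, and $K(P)\ge2N/(n+3)$. Compare Moulton's results on generating the powers of two \cite{Mou}.
\end{example}

We now show that some basis always gives a bound within a factor $O(d(P)n^2)$ of the truth. The proof uses the dual Korkin--Zolotarev bases of Lagarias, Lenstra and Schnorr \cite{LLS}.

\begin{theorem}\label{thm:cert}
There is an absolute constant $C$ with the following property. Let $P$ be a rational $2^n\times2^n$ TPM, and let $a$ list its distinct positive entries in increasing order. Then $L(a)$ has a basis $Z$ of polynomial bit length such that
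\[
\kappa(Z)\le K(P)\le C\,d(P)\,n^2\,\kappa(Z).
\]
\end{theorem}

\begin{proof}
Put $F_{M-1}=L(a)$. Given $F_i$ of rank $i\ge1$, let $y_i$ be a shortest non-zero vector of the dual lattice
\[
F_i^\vee=\{y\in\operatorname{span}F_i:\ y^\top z\in\Z\text{ for all }z\in F_i\}.
\]
As $y_i$ is primitive, some $z_i\in F_i$ has $y_i^\top z_i=1$. Put $F_{i-1}=F_i\cap y_i^\perp$. Then $z_1,\dots,z_i$ is a basis of $F_i$, and $\|z_i^*\|=1/\|y_i\|$. The orthogonal projections of the unit vectors onto $\operatorname{span}F_i$ lie in $F_i^\vee$ and are not all zero. Hence $\|y_i\|\le1$ and $\ell_i\ge0$.

Fix $i$. For $i'=i+s-1\le M-1$, let $\bar\ell_s$ be the mean of $\ell_i,\dots,\ell_{i'}$. The vectors of $F_{i'}^\vee$ orthogonal to $F_{i-1}$ form a lattice of rank $s$ and determinant $2^{-s\bar\ell_s}$. By (L4) and the choice of $y_{i'}$,
\[
\ell_{i'}\ge\bar\ell_s-\sigma .
\]
For $s\ge2$, substituting this into $s\bar\ell_s=(s-1)\bar\ell_{s-1}+\ell_{i'}$ gives $\bar\ell_s\ge\bar\ell_{s-1}-\sigma/(s-1)$. Since $\bar\ell_1=\ell_i$, summation yields $\ell_{i'}\ge\ell_i-\sigma(2+\ln M)$. As $M\le4^n$, the basis is $O(n^2)$-regular. The two inequalities now follow from Lemma~\ref{lem:kappa} and \eqref{eq:length}.

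Finally, subtract from each $z_i$ integer multiples of earlier vectors so that its Gram--Schmidt coefficients lie in $[-\frac12,\frac12]$. This does not change any $z_i^*$. All $\|z_i^*\|\ge1$, so afterwards $\|z_i\|\le\sqrt M\det L(a)$. By (L2), $\det L(a)\le\|pa\|$ for any common denominator $p$ of $a$.
\end{proof}

\begin{corollary}\label{cor:conp}
Given $P$ and an integer $K_0$, the promise problem of distinguishing $K(P)\le K_0$ from $K(P)>C\,d(P)n^2K_0$ lies in $\mathrm{NP}\cap\mathrm{coNP}$. It is therefore not NP-hard under many-one reductions unless $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
In the first case, a list of at most $\min(K_0,N^2)$ BN matrices is a certificate, checked by linear programming. In the second, Theorem~\ref{thm:cert} gives a basis with $\kappa(Z)>K_0$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

A \emph{$\rho$-estimator} is a randomized polynomial-time algorithm that, with probability at least $2/3$, outputs a number between $K(P)$ and $\rho K(P)$. Every polynomial-time algorithm with ratio $\rho$ gives a $\rho$-estimator.

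\subsection{The Hypotheses}\label{sec:hyp}

Each problem below asks for a randomized polynomial-time test that tells a structured distribution from a uniform one. The \emph{advantage} of a test is its acceptance probability on the former minus that on the latter. All statements concern sufficiently large values of a dimension $\nu$.

In $\mathrm{SLPN}(\nu,m,t,\mu)$, the matrix $H\in\{0,1\}^{m\times\nu}$ has independent rows, each uniform among the vectors with exactly $t$ ones. The test receives $(H,b)$. Either $b\in\{0,1\}^m$ is uniform, or $b=Hs+e\bmod2$, where $s\in\{0,1\}^\nu$ is uniform and $e$ has independent Bernoulli$(\mu)$ coordinates. A test \emph{solves} the problem if its advantage is at least $1/2$.

In $\mathrm{LWE}(\nu,q)$, the test receives $(A,b)$ with $A$ uniform in $\Z_q^{2\nu\times\nu}$. Either $b$ is uniform, or $b=As+\eta\bmod q$. Here $s\in\Z_q^\nu$ is uniform, and the coordinates of $\eta$ are independent centred normal variables of variance $\nu$, rounded to the nearest integer. A test \emph{solves} the problem if its advantage is at least $\nu^{-O(1)}$.

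\begin{description}
\item[(H1) Low-noise sparse LPN.] For every $\delta\in(0,1)$ there is a sparsity $t=\nu^{o(1)}$, for instance a large constant, such that $\mathrm{SLPN}(\nu,\nu^5,t,\nu^{-\delta})$ cannot be solved.
\item[(H2) Noisy 3XOR.] For every constant $\mu\in(0,1/2)$, $\mathrm{SLPN}(\nu,\lceil\nu^{1.1}\rceil,3,\mu)$ cannot be solved.
\item[(H3) LWE.] For every $c\in(0,1)$, $\mathrm{LWE}(\nu,q)$ cannot be solved when $q$ is a power of two with $\nu\le q\le2^{\nu^c}$.
\end{description}

Assumptions of the types (H1) and (H2) originate in \cite{Fei,Ale} and are used, for example, in \cite{ABW,DIJL}. In the setting of (H1), the algorithms of \cite{CSZ} take time $\exp(\nu^{1-\delta-O(1/t)})$.

Hypothesis (H3) follows from a worst-case assumption. By \cite{Reg,PRS}, solving $\mathrm{LWE}(\nu,q)$ gives a quantum polynomial-time algorithm that approximates the length of a shortest non-zero vector in every $\nu$-dimensional lattice within a factor $q\,\nu^{O(1)}$.

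\subsection{Two Lemmas}

Let $X$ be a $D\times k$ matrix of positive integers. Let $\widehat X$ be the balanced matrix obtained by appending one row so that every column sums to $1+\sum_{i,j}X(i,j)$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] Suppose there is a list of $R$ non-negative integers such that, in each column of $X$, the entries are the sums of pairwise disjoint sublists. Then $\widehat X$ has a decomposition of length at most $R+1$ with integer weights.
\item[(b)] Suppose the entries of $X$ are independent and uniform on a fixed set of $2^\lambda$ positive integers. Then for every $K_0\ge1$,
\[
\Pr[K(\widehat X)\le K_0]\le(D+1)^{kK_0}\,2^{-\lambda(kD-K_0)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Discard the members of the list that no column uses. The others have total at most $\sum_{i,j}X(i,j)$. Give each of them the BN matrix that selects, in each column, the entry using it, or the last row if there is no such entry. Subtracting these weighted matrices leaves zeros in the first $D$ rows and a constant positive last row. One more BN matrix finishes the decomposition.

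(b) There are at most $(D+1)^{kK_0}$ sequences of $\lfloor K_0\rfloor$ BN matrices. For each, the first $D$ rows of their linear combinations form a space of dimension at most $K_0$. A point of this space is determined by a fixed set of at most $K_0$ coordinates. So the space contains at most $2^{\lambda K_0}$ of the $2^{\lambda kD}$ possible values of $X$.
\end{proof}

A decomposition adds its weights as ordinary numbers, whereas sparse LPN adds bits modulo $2$. The next lemma shows that the carries do no harm. A similar lifting to $\Z_{2^\lambda}$ appears in \cite{LWYY}.

Let $Q=2^\lambda$ and let $H$ be as in $\mathrm{SLPN}(\nu,m,t,\mu)$. Let $x$ be uniform in $\{0,\dots,Q-1\}^\nu$, and let all binary digits of $\eta\in\{0,\dots,Q-1\}^m$ be independent Bernoulli$(\mu)$ variables. We call $y=Hx+\eta\bmod Q$ a \emph{lifted sample}.

\begin{lemma}\label{lem:lift}
Let $m$ and $\lambda$ be polynomially bounded in $\nu$. Suppose that a test distinguishes a lifted sample from a uniform element of $\Z_Q^m$ with advantage at least $1/4$. Then $\mathrm{SLPN}(\nu,128\lambda^2m,t,\mu)$ can be solved.
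\end{lemma}

\begin{proof}
For $0\le j\le\lambda$, let $\mathcal H_j$ be the distribution of
\[
\sum_{0\le i<j}2^i(Hs_i+e_i)+2^ju\ \bmod Q .
\]
Here the $s_i$ are uniform $0/1$ vectors, the $e_i$ are Bernoulli$(\mu)$ vectors, and $u$ is uniform in $\Z_Q^m$, all independent. The vectors $Hs_i+e_i$ are computed over $\Z$. Thus $\mathcal H_0$ is uniform and $\mathcal H_\lambda$ is the distribution of a lifted sample.

Given $(H,b)$ with $m$ rows, choose $j\in\{0,\dots,\lambda-1\}$ uniformly and run the test on
\[
\sum_{0\le i<j}2^i(Hs_i+e_i)+2^jb+2^{j+1}u\ \bmod Q .
\]
If $b$ is uniform, this vector has distribution $\mathcal H_j$. Otherwise $b=Hs+e-2c$ for an integer vector $c$. Then $u-c$ is uniform and independent of the other variables, so the distribution is $\mathcal H_{j+1}$. Averaging over $j$ gives advantage at least $1/(4\lambda)$.

Now split $128\lambda^2m$ rows into blocks $(H',b')$ of $m$ rows. In each block add $H's'$ to $b'$ modulo $2$, with a fresh uniform $s'$. The blocks become independent instances. Run the new test on all blocks and on equally many self-generated uniform instances. Accept if the first acceptance frequency exceeds the second by at least $1/(8\lambda)$. The difference has variance at most $1/(256\lambda^2)$. By Chebyshev's inequality, each kind of error has probability at most $1/4$.
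\end{proof}

The next two theorems use the same test, with parameters $D,k,\lambda,K_0$ and $m=kD$. Given $y\in\{0,\dots,Q-1\}^m$, arrange the numbers $y_i+tQ$ as a $D\times k$ matrix $X$. Run the estimator on $\widehat X$, and accept if its answer is at most $K_0$. For a lifted sample, the entries of $X$ are
\begin{equation}\label{eq:entry}
y_i+tQ=\sum_{v:\,H(i,v)=1}x_v+\eta_i+\gamma_iQ,\qquad\gamma_i\in\{0,\dots,t\},
\end{equation}
where $\gamma_i=t-\lfloor(Hx+\eta)_i/Q\rfloor$.

It suffices to show that, with probability $1-o(1)$, we have $K(\widehat X)>K_0$ for uniform $y$ and $\rho K(\widehat X)\le K_0$ for a lifted sample. The advantage is then at least $1/3-o(1)$, and Lemma~\ref{lem:lift} applies.

\subsection{General TPMs}

\begin{theorem}\label{thm:dense}
Let $0<\eps<1$. An $N^{1-\eps}$-estimator for $N\times N$ TPMs solves $\mathrm{SLPN}(\nu,\nu^5,t,\nu^{-1+\eps/2})$ for every sparsity $1\le t\le\nu^{\eps/2}$. Under (H1), no such estimator exists.
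\end{theorem}

\begin{proof}
Choose $N=2^n$ with $\nu/2<N\le\nu$, and put
\[
k=N,\qquad D=N-1,\qquad\lambda=2Nn,\qquad K_0=kD/2 .
\]
After scaling, $\widehat X$ is an $N\times N$ TPM whose entries have $O(Nn)$ bits. For uniform $y$, Lemma~\ref{lem:gap}(b) gives $\Pr[K(\widehat X)\le K_0]\le2^{-NnK_0}$.

For a lifted sample, expand each $\eta_i$ in \eqref{eq:entry} in binary, and fix a column of $X$. The number of its entries that use a given $x_v$ is Binomial$(D,t/\nu)$. The number that use a given noise digit $2^j$ is Binomial$(D,\mu)$, where $\mu=\nu^{-1+\eps/2}$. Both means are at most $\nu^{\eps/2}$. By the Chernoff bound, all these counts, in all columns, are at most $6\nu^{\eps/2}$ except with probability at most $k(\nu+\lambda)2^{-6\nu^{\eps/2}}=o(1)$.

Take $\lfloor6\nu^{\eps/2}\rfloor$ copies of each $x_v$ and of each $2^j$ with $0\le j<\lambda$, together with $tD$ copies of $Q$. Every column can draw its entries from disjoint sublists of this list. By Lemma~\ref{lem:gap}(a),
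\[
K(\widehat X)\le6\nu^{\eps/2}(\nu+\lambda)+tD+1=O(N^{1+\eps/2}n).
\]
Hence $N^{1-\eps}K(\widehat X)=O(N^{2-\eps/2}n)\le K_0$. Lemma~\ref{lem:lift} needs $O(N^4n^2)\le\nu^5$ rows.
\end{proof}

The long entries are unavoidable. By Proposition~\ref{prop:SER}, SER~2 has ratio $\ln p+1$ on TPMs with common denominator $p$.

\subsection{A Fixed Number of Columns}

\begin{theorem}\label{thm:fixed}
Fix $k\ge5$ and $1\le\rho<k/4$. A $\rho$-estimator for balanced matrices with $k$ columns, or for $k$-MCIP, solves $\mathrm{SLPN}(\nu,\lceil\nu^{1.1}\rceil,3,\mu)$ for some constant $\mu\in(0,1/2)$. Under (H2), no such estimator exists.
\end{theorem}

\begin{proof}
Choose $\eps\in(0,1)$ with $4\rho<(1-\eps)k$, and put
\[
t=3,\qquad D=\nu\lceil\log\nu\rceil,\qquad\lambda=\lceil3k\eps^{-1}\log\nu\rceil,\qquad K_0=(1-\eps)kD .
\]
Since $D+1\le\nu^2$, Lemma~\ref{lem:gap}(b) gives $\Pr[K(\widehat X)\le K_0]\le\nu^{2k^2D-3k^2D}$ for uniform $y$.

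For a lifted sample, we treat the \emph{correction} $\eta_i+\gamma_iQ$ in \eqref{eq:entry} as a single member of the list. Call it \emph{typical} if $\eta_i$ has at most $2\mu\lambda$ non-zero binary digits. For $\mu<1/4$ there are at most $4\cdot2^{\mathsf h(2\mu)\lambda}$ typical values, where $\mathsf h$ is the binary entropy function. Fix $\mu$ so small that this number is at most $\nu$. As $\lambda\to\infty$, the expected number of entries with atypical corrections is $o(D)$. We put each such correction on the list separately.

Condition on $x$. The rows of $H$ with their corrections are then independent and identically distributed. Regard the $\nu$ variables $x_v$ and the typical values as \emph{items}, and let $p_\alpha$ be the probability that an entry uses item $\alpha$. There are at most $2\nu$ items, and $\sum_\alpha p_\alpha\le4$. The number $Y_{\alpha j}$ of uses of $\alpha$ in column $j$ is Binomial$(D,p_\alpha)$. Put $\max_jY_{\alpha j}$ copies of each item on the list. Their number is at most
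\[
4D+\sum_{\alpha,j}|Y_{\alpha j}-Dp_\alpha| .
\]
By the Cauchy--Schwarz inequality, the last sum has expectation at most
\[
k\sum_\alpha\sqrt{Dp_\alpha}\le k\sqrt{8\nu D}=o(D).
\]
Markov's inequality and Lemma~\ref{lem:gap}(a) now give, with probability $1-o(1)$, a decomposition of length at most $(4+o(1))D\le K_0/\rho$. Lemma~\ref{lem:lift} needs $O(\nu\log^3\nu)$ rows.

This decomposition has integer weights, while the bound for uniform $y$ holds for arbitrary real weights. The same test therefore works for $k$-MCIP.
\end{proof}

\subsection{TPMs with Two Positive Entries per Column}

\begin{theorem}\label{thm:LWE}
Consider only $N\times N$ TPMs with $d(P)=2$.
\begin{enumerate}
\item[(a)] A $\rho$-estimator with constant $\rho$ solves $\mathrm{LWE}(\nu,q)$ for some power of two $q$ with $\nu\le q\le\nu^{O(1)}$.
\item[(b)] Let $0<\eps<1/2$. A $\rho$-estimator with $\rho=O(N^{1/2-\eps})$, or with $\rho=O(K(P)^{1-\eps})$, solves $\mathrm{LWE}(\nu,q)$ for $\log q=\lceil\nu^{1-\eps/2}\rceil$.
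\end{enumerate}
Under (H3), the exponents of $N$ and of $K(P)$ in the bounds $O(d(P)\sqrt N)$ and $O(d(P)K(P)^2)$ of Theorem~\ref{thm:LER} are therefore optimal.
\end{theorem}

\begin{proof}
In case (a), take $\log q=\lceil21\rho\log\nu\rceil$. In both cases, put $k=\nu\log q\le\nu^2$ and let $N$ be the least power of two with $N\ge k$.

For $c\in\Z^\nu$, let $\pi(c)=\sum_jc(j)q^{j-1}$. Fix $G\in\{0,\dots,q-1\}^{\nu\times\nu}$, and let $g_1,\dots,g_{3\nu}$ be the numbers $\pi(G(:,j))$, $q^{j-1}$ and $q^j$ for $j\in[\nu]$. Given words $c_1,\dots,c_k\in\{0,\dots,q-1\}^\nu$, form the $1\times k$ matrix
\[
X(1,i)=\pi(c_i)+\nu^2\sum_lg_l .
\]
Turn $\widehat X$ into an $N\times N$ TPM, run the estimator, and accept if its answer is at most $k/3$.

If the words are independent and uniform, each entry of $X$ is uniform on $q^\nu=2^k$ values. Lemma~\ref{lem:gap}(b) gives $\Pr[K(\widehat X)\le k/3]\le2^{-k^2/3}$.

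Call a word \emph{structured} if it is drawn as $c=G\eta+\eta'\bmod q$, with fresh vectors $\eta,\eta'\in\Z^\nu$ of LWE noise. Suppose that all $k$ words are structured. With probability $1-o(1)$, all noise coordinates have absolute value at most $\nu$. Then each word equals $G\eta+\eta'-qw$ for an integer vector $w$ with $\|w\|_\infty\le\nu^2$. Since $\pi$ is linear, every entry of $X$ is a combination of $g_1,\dots,g_{3\nu}$ with integer coefficients in $[0,2\nu^2]$. The numbers $2^eg_l$ with $1\le2^e\le2\nu^2$ therefore generate all entries. By Lemma~\ref{lem:gap}(a),
\[
K(\widehat X)\le3\nu(2\log\nu+2)+1\le7\nu\log\nu .
\]
It follows that $\rho K(\widehat X)\le k/3$ whenever $\rho\le\log q/(21\log\nu)$. In case (a) this holds by the choice of $q$. In case (b) it holds because $\rho$ is $O(\nu^{1-2\eps})$ or $O((\nu\log\nu)^{1-\eps})$. So, for every $G$, the test distinguishes $k$ structured words from $k$ uniform words with advantage at least $1/4$.

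We finish with the usual passage to short secrets \cite{ACPS}. Split an LWE input $(A,b)$ into halves $(A_1,b_1)$ and $(A_2,b_2)$ of $\nu$ rows each. Since $q$ is a power of two, $A_1$ is invertible modulo $q$ with probability $\prod_{i=1}^\nu(1-2^{-i})>1/4$. Reject if it is not. Otherwise put
\[
G=-A_2A_1^{-1}\bmod q,\qquad c=Gb_1+b_2\bmod q .
\]
If $b=As+\eta$, the secret $s$ cancels and $c$ is a structured word. If $b$ is uniform, so is $c$. Choose $i\in[k]$ uniformly. Run the test on $i-1$ fresh structured words, followed by $c$ and by $k-i$ fresh uniform words. Averaging over $i$ gives advantage at least $1/(16k)$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under (H1) and (H3), we have determined the best polynomial-time approximation exponent for sparse PBN construction in two regimes. For general TPMs it is $1$, which the existing entry removal algorithms attain. For TPMs with a bounded number of positive entries per column it is $1/2$, which LER attains. We have also given lower bound certificates that are always within a factor $O(d(P)n^2)$ of the optimum.

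Three questions remain. Firstly, is it NP-hard to approximate $K(P)$ within every constant factor for general TPMs? Corollary~\ref{cor:conp} does not exclude this. Secondly, what is the best exponent when $d(P)$ is an intermediate power of $N$? Thirdly, LER has been analysed here only in the worst case, and it would be useful to compare it with GER on practical data.

\end{document}
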